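# TRANSVERSALITY AT INFINITY AND CORNERS OF THE CONTROL SET

Claude

*Autonomous unpublished manuscript*

ABSTRACT. An optimal control problem on $[0,\infty)$ is studied, with discount rate $\rho\ge 0$, a bounded control set, and state in a Hilbert space. Suppose that the data are uniformly smooth, the integrand is bounded, and solutions do not blow up. Suppose also that two-sided variations of the optimal control can move the state in all directions but one, uniformly in time. Then Pontryagin's principle holds, possibly in abnormal form, with a costate satisfying $\int_0^\infty(1+e^{\rho t}|\lambda(t)|)^{-1}dt=\infty$. Neither convexity nor a large discount rate is needed, and the condition is best possible. For $\rho>0$ and systems $\dot x=a(x,t)+u$ in $\mathbf R^n$, with bounded smooth data and $u$ in a convex body, $\liminf|\lambda(t)|=0$ is a necessary condition in every problem exactly when the body has no corner.

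## 1. Introduction.

The control problem (CP):

$$\begin{gathered}\mathrm{MIN}_{x,u}\ F(x,u):=\int_0^\infty e^{-\rho t}f(x(t),u(t),t)\,dt\ \text{ subject to}\\ x(0)=x_0,\quad \dot x(t)=m(x(t),u(t),t),\quad u(t)\in\Gamma\quad(t\ge0),\end{gathered}$$

with $\rho\ge0$, has the Hamiltonian $h:=\alpha e^{-\rho t}f+\lambda m$. A *multiplier* for a process $(\bar x,\bar u)$ is a nonzero pair $(\alpha,\lambda(\cdot))$, with $\alpha\ge0$ and $\lambda$ locally absolutely continuous, such that for almost all $t$:

$$-\dot\lambda(t)=h_x(\bar x(t),\bar u(t),t,\lambda(t)),\qquad \bar u(t)\text{ minimizes }h(\bar x(t),\cdot,t,\lambda(t))\text{ on }\Gamma.\tag{1}$$

It is *normal* if $\alpha>0$. Halkin (1974) showed that an optimal process in $\mathbf R^n$ has a multiplier, but that the boundary condition $\lambda(\infty)=0$ may fail.

Craven (2008) noted that familiar counterexamples have an unbounded state or no discount factor. For bounded states and a discounted objective, his Theorem 3 obtains a costate with $\lambda(\infty)=0$ by truncating the domain. It requires, among other things, that $\rho$ exceed the growth rate of the linearized dynamics. This leaves the question of what boundary condition holds for a bounded, smooth, discounted problem when $\rho$ is small.

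A dominating discount, or an integrability hypothesis with the same effect, also underlies Aubin and Clarke (1979), Cannarsa and Frankowska (2018), Aseev and Veliov (2019), and, in Banach spaces, Frankowska and Sagara (2018). Other results use convexity (Benveniste and Scheinkman, 1982), monotonicity (Aseev and Kryazhimskii, 2007), or autonomous dynamics whose velocities fill a neighbourhood of zero (Michel, 1982). Khlopin (2012, 2019) describes $\lambda(0)$ by limits of gradients, without asymptotic hypotheses. Decay of $\lambda$ then needs a further assumption, such as stability of the adjoint equation.

The hypothesis used here is of another kind. It is checked on time intervals of fixed length, and does not involve $\rho$: *at most one direction in the state space is inaccessible to two-sided variations of the control.* Suppose this holds, the data have bounded, uniformly Lipschitz derivatives, and leaving the optimal path has bounded current cost. Theorem 1 then gives a multiplier with

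$$\int_0^\infty\frac{dt}{1+e^{\rho t}|\lambda(t)|}=\infty.\tag{T}$$

With only uniformly continuous derivatives, it gives the weaker condition

$$\liminf_{t\to\infty}\ t^{-1}\log|\lambda(t)|\le-\rho.\tag{T$'$}$$

Whenever the condition excludes some multiplier, it leaves exactly one, and that one is normal. For $\rho>0$, both conditions imply $\liminf|\lambda(t)|=0$. For a normal multiplier, this is what the usual sufficiency argument requires in a convex problem with bounded states.

The hypothesis holds automatically for a fully actuated system with a smooth control set (Theorem 2). In contrast, every convex body with a corner carries a fully actuated problem, with bounded smooth data and bounded states, whose only costate grows exponentially (Theorem 3). Condition (T) cannot be strengthened (Theorem 4). The results extend to some conservative PDEs; elliptic and parabolic equations are not covered.

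Several ideas come from elsewhere. Divergence of a sum of reciprocal prices is Cass's (1972) criterion for the efficiency of a growth path. Balasko and Shell (1980) obtained such a criterion for many goods, under curvature assumptions. Those results concern convex economies and correspond to $\rho=0$ in (T). The passage below from a large costate to a smaller one imitates the construction of a principal solution (Hartman, 1964, Chapter XI). The oscillating coefficients in Theorem 3 are of the type introduced by Perron (1930).

The lemmas are proved in Section 6.

## 2. Approach via a feedback of rank one.

The state and control take values in real separable Hilbert spaces $H$ and $U$, for example $\mathbf R^n$ and $\mathbf R^d$. The set $\Gamma\subset U$ is closed and bounded, and $m$ and $f$ are Borel functions. A *process* is a measurable control with values in $\Gamma$, together with a locally absolutely continuous solution $x$ along which $f$ is locally integrable. Costates are linear functionals on $H$. The positive constants $C$ and $c$ may change from line to line, but do not depend on time.

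Fix a process $(\bar x,\bar u)$ on $[0,\infty)$ with $\bar x(0)=x_0$. For a process on $[s,\infty)$, define

$$\Delta_s(x,u):=\limsup_{T\to\infty}\int_s^Te^{-\rho t}[f(x,u,t)-f(\bar x,\bar u,t)]\,dt.$$

Let $\omega$ be a concave increasing function, with $\omega(0)=\omega(0+)=0$ and $\omega(s)>0$ for $s>0$. The *Lipschitz case* is that in which the hypotheses hold with $\omega(s)=Cs$. Assume that:

(a) In a *tube* $|x-\bar x(t)|<r$, and for $u$ in an open ball containing $\Gamma$, the functions $m$ and $f$ are Fréchet differentiable in $(x,u)$. Their derivatives are bounded and have modulus of continuity $\omega$ in $(x,u)$, uniformly in $t$.

(b) $\Delta_0(x,u)\ge0$ for every process starting at $x_0$. If $\rho=0$, this is required only for processes that stay in the tube.

(c) If $\rho>0$, then from each point of the tube, at each time $s$, there starts a process on $[s,\infty)$ with $\Delta_s\le Ce^{-\rho s}$.

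Hypothesis (b) is weak overtaking optimality; it holds at a minimum when the integrals converge. Hypothesis (c) holds when $f$ is bounded and solutions exist for all time.

Derivatives written without arguments are evaluated at $(\bar x(t),\bar u(t),t)$. For a control $u$, put $\delta m:=m(\bar x,u,t)-m(\bar x,\bar u,t)$, and define $\delta f$ and $\delta h$ likewise. The linearized equation is

$$\dot z=m_xz+\delta m.\tag{2}$$

If $(\alpha,\lambda)$ solves the adjoint equation in (1), then differentiating $\lambda z$ gives

$$\big[\lambda z\big]_s^{s'}+\alpha\int_s^{s'}e^{-\rho t}(f_xz+\delta f)\,dt=\int_s^{s'}\delta h\,dt.\tag{3}$$

For $\tau>0$, let $t_k:=k\tau$, $I_k:=[t_k,t_{k+1}]$ and $\beta:=e^{-\rho\tau}$. Given a control $u$ on $I_k$, solve (2) with $z(t_k)=0$, and set

$$\xi_k(u):=z(t_{k+1}),\qquad \eta_k(u):=\int_{I_k}e^{-\rho(t-t_k)}(f_xz+\delta f)\,dt.$$

These are the first-order effects of $u$ on the state and on the cost. The main hypothesis is:

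(d) For some $\tau,r_1>0$ and all large $k$, there are a unit vector $e_{k+1}\in H$ and a linear functional $b_k$, with $|b_k|\le C$, having the following property. For each $v\perp e_{k+1}$ with $|v|\le r_1$, some control $u^v:I_k\to\Gamma$ satisfies

$$\|u^v-\bar u\|_1\le C|v|,\qquad|\xi_k(u^v)-v|+|\eta_k(u^v)-b_kv|\le C|v|\,\omega(|v|).$$

Nothing is assumed about the direction $e_{k+1}$. Section 3 gives tests for (d).

**Theorem 1.** *Assume (a)–(d). Then some multiplier satisfies (T′). In the Lipschitz case, some multiplier satisfies (T). In either statement, if any multiplier violates the condition, then exactly one multiplier (up to a positive factor) satisfies it, and this multiplier is normal.*

The proof needs four lemmas. The first two are of a standard kind.

**Lemma 1: Linearization.** *Assume (a). Let $u$ be a control on $I=[s,s']$, let $y\in H$, and let $\sigma:=|y|+\|u-\bar u\|_1$ be small. Then the solution with $x(s)=\bar x(s)+y$ exists on $I$, and $|x-\bar x|\le C\sigma$. If $z$ solves (2) with $z(s)=y$, then*

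$$\sup_I|x-\bar x-z|+\int_I|f(x,u,t)-f(\bar x,\bar u,t)-f_xz-\delta f|\,dt\le C\sigma\,\omega(\sigma).$$

*The constant and the required smallness depend on $I$ only through its length.*

**Lemma 2: Existence of a multiplier.** *Under (a), (b) and (d), there is a multiplier.*

Let $\Phi(t,s)$ be the evolution operator of $\dot z=m_xz$, and let $P_k$ be the orthogonal projection onto $e_k^\perp$. Define

$$\begin{aligned}A_k&:=\Phi(t_{k+1},t_k),& a_k&:=\int_{I_k}e^{-\rho(t-t_k)}f_x\Phi(t,t_k)\,dt,\\ Z_k&:=A_k-P_{k+1}A_k,& c_k&:=a_k-b_kP_{k+1}A_k.\end{aligned}$$

All four are bounded uniformly in $k$, and $Z_k$ maps into the line $\mathbf Re_{k+1}$.

Suppose the state at time $t_k$ is $\bar x(t_k)+y_k$, with $y_k$ small. The *feedback* uses on $I_k$ the control $u^v$ with $v=-P_{k+1}A_ky_k$. By Lemma 1 and (d), the next deviation $y_{k+1}$, and the excess $J_k$ of the cost on $I_k$ over that of $(\bar x,\bar u)$, satisfy

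$$|y_{k+1}-Z_ky_k|+|\beta^{-k}J_k-c_ky_k|\le C|y_k|\,\omega(|y_k|).\tag{4}$$

Now let $(\alpha,\lambda)$ satisfy (1) on $I_k$, and write $\lambda_k:=\lambda(t_k)$. Apply (3) to the controls $u^{\pm sv}$, for which $\delta h\ge0$. Dividing by $s$ and letting $s\downarrow0$ gives

$$\lambda_{k+1}v=-\alpha\beta^kb_kv\qquad(v\perp e_{k+1}).\tag{5}$$

With $u=\bar u$, (3) gives $\lambda_k=\lambda_{k+1}A_k+\alpha\beta^ka_k$. Together with (5), this yields

$$\lambda_k=\lambda_{k+1}Z_k+\alpha\beta^kc_k.\tag{6}$$

The adjoint equation also shows that $\log(1+e^{\rho t}|\lambda(t)|)$ is Lipschitz. Hence (T) and (T′) can be tested at the times $t_k$, with a sum in place of the integral.

Suppose that a multiplier $(\alpha,\lambda)$ violates (T′), or, in the Lipschitz case, violates (T). Put $p_k:=\beta^{-k}|\lambda_k|$. In the first case $p_k\ge e^{2\gamma k}$ for some $\gamma>0$ and all large $k$; set $q_k:=e^{\gamma k}$. In the second case set $q_k:=1$. In both cases, if only large $k$ are considered,

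$$\sum_k q_k/p_k<\infty,\qquad|\lambda_{k+1}|\le C|\lambda_k|.\tag{7}$$

The next two lemmas assume (a)–(d) and the presence of such a multiplier. They show that a large costate forces the deviations under the feedback to be small.

**Lemma 3: Bound for the feedback.** *Let $Z_{j,k}:=Z_{j-1}\cdots Z_k$, with $Z_{k,k}$ the identity. For large $k$ and all $j\ge k$,*

$$\|Z_{j,k}\|\le C\,|\lambda_k|/|\lambda_j|.$$

Therefore the following series converges, with the bound shown:

$$\mu_k:=\sum_{j\ge k}\beta^jc_jZ_{j,k},\qquad|\mu_k|\le C|\lambda_k|R_k,\quad\text{where }R_k:=\sum_{j\ge k}1/p_j.\tag{8}$$

**Lemma 4: Cost of the tail.** *Let $V_k(y)$ be the infimum of $\Delta_{t_k}$ over processes starting from $\bar x(t_k)+y$ at time $t_k$, and staying in the tube if $\rho=0$. For each large $k$,*

$$V_k(y)\le\mu_ky+o(|y|)\quad\text{as }y\to0.$$

*Proof of Theorem 1.* By Lemma 2 a multiplier exists. If every multiplier satisfies the condition in question, there is nothing more to prove. Otherwise take $(\alpha,\lambda)$ violating it, and define $\mu_k$ by (8).

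Fix a large $k$. Let $\mu^{[k]}(\cdot)$ solve the adjoint equation with cost multiplier $1$ and $\mu^{[k]}(t_k)=\mu_k$. Take a control $u$ on $[0,t_k]$ near $\bar u$ in $L^1$, with state $x$ starting at $x_0$. By (b), then Lemmas 1 and 4 and (3),

$$\begin{aligned}0&\le\int_0^{t_k}e^{-\rho t}[f(x,u,t)-f(\bar x,\bar u,t)]\,dt+V_k(x(t_k)-\bar x(t_k))\\&\le\int_0^{t_k}\delta h\,dt+o(\|u-\bar u\|_1),\end{aligned}$$

where $h$ is formed with $(1,\mu^{[k]})$. This is a *quasimin* in Craven's sense. Let $u$ equal a constant $u'\in\Gamma$ on $[t,t+s]$, and $\bar u$ elsewhere. Dividing by $s\downarrow0$ gives $\delta h\ge0$ for the value $u'$ at each Lebesgue point $t$. Letting $u'$ run through a countable dense subset of $\Gamma$ shows that $(1,\mu^{[k]})$ satisfies (1) on $[0,t_k]$.

In particular (6) applies to it on $I_{k-1}$. So

$$\mu^{[k]}(t_{k-1})=\mu_kZ_{k-1}+\beta^{k-1}c_{k-1}=\mu_{k-1}.$$

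Thus the functions $\mu^{[k]}$ coincide for large $k$, and define a normal multiplier $(1,\mu)$ on $[0,\infty)$.

Since $p_jR_j\ge1$, (8) gives $1+\beta^{-j}|\mu_j|\le Cp_jR_j$. For every large $k$, therefore,

$$\sum_{j\ge k}\frac1{1+\beta^{-j}|\mu_j|}\ \ge\ c\sum_{j\ge k}\frac1{p_jR_j}\ \ge\ \frac c{R_k}\sum_{j\ge k}\frac1{p_j}=c.$$

The tails do not tend to zero, so the series diverges. Hence $\mu$ satisfies (T), and so also (T′).

Finally let $(\alpha',\nu)$ be any multiplier, and put $\theta:=\nu-\alpha'\mu$. This solves the homogeneous adjoint equation, so it vanishes either everywhere or nowhere. By (6), $\theta_k=\theta_jZ_{j,k}$. If $\theta\ne0$, Lemma 3 with $k$ fixed gives $|\theta_j|\ge c|\lambda_j|$. By (8), $|\mu_j|=o(|\lambda_j|)$. Hence $|\nu_j|\ge c|\lambda_j|$ for large $j$, and $\nu$ violates the same condition as $\lambda$. □

**Remark.** Formula (8) is an analogue, for the system with feedback, of the Cauchy formula of Aseev and Kryazhimskii (2007). Its convergence is deduced here, not assumed.

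In Halkin's example, $\rho=0$, $m=-f=(1-x)u$, $x_0=0$ and $\Gamma=[0,1]$. The control $\bar u=1$ has the costates $\lambda=\alpha-\kappa e^t$, $\kappa\ge0$. None with $(\alpha,\kappa)\neq0$ tends to zero, and (T) selects $\kappa=0$.

## 3. Control constraints.

Call $\Gamma$ *smooth* in either of two cases:

- it is a ball in $U$;
- it is a compact set $\{g\le0\}\subset\mathbf R^d$, where the continuous real function $g$ is $C^1$, with $g_u\ne0$, near $\{g=0\}$.

In the second case, enlarge $\omega$ so that it is also a modulus for $g_u$. This keeps the Lipschitz case if $g_u$ is Lipschitz.

For general $\Gamma$, a *tangent family* is a strongly measurable family of orthogonal projections $S(t)$ in $U$ such that

$$\operatorname{dist}(\bar u(t)+w,\Gamma)\le C|w|\,\omega(|w|)$$

for small $w$ in the range of $S(t)$, uniformly in $t$. With $Q(t):=m_u^*\Phi(t_{k+1},t)^*$ on $I_k$, its controllability Gramian is

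$$W_k:=\int_{I_k}Q(t)^*S(t)Q(t)\,dt.$$

**Theorem 2.** *Assume (a). Then (d) holds in each of the following cases.*

(i) *$\dim H=1$.*

(ii) *For some tangent family and all large $k$, every two-dimensional subspace of $H$ contains a unit vector $y$ with $\langle W_ky,y\rangle\ge c$. (In $\mathbf R^n$, the second smallest eigenvalue of $W_k$ is at least $c$.)*

(iii) *$\Gamma$ is smooth, and for all large $k$ and every two-dimensional subspace $L\subset H$,*

$$\int_{I_k}\ \min_{y\in L,\ |y|=1}|Q(t)y|^2\,dt\ge c.\tag{9}$$

*In particular (9) holds if the system is fully actuated, meaning that $|m_u^*y|\ge c|y|$ for all $y$ and $t$.*

*Proof.* In case (i), only $v=0$ occurs in (d).

In case (ii), the spectral subspace of $W_k$ for $[0,c/2]$ has dimension at most one. Choose $e_{k+1}$ so that this subspace lies in $\mathbf Re_{k+1}$. Each $v\perp e_{k+1}$ is then $W_ky$, where $y$ depends linearly on $v$ and $|y|\le2|v|/c$.

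Put $w(t):=S(t)Q(t)y$, so that $|w(t)|\le C|v|$. For small $v\ne0$, let $u^v(t)$ be the first point of a fixed dense sequence in $\Gamma$ that lies within $C|v|\omega(|v|)$ of $\bar u(t)+w(t)$. This is a measurable control, with $|u^v-\bar u|\le C|v|$.

By (a), $\delta m=m_uw$ and $\delta f=f_uw$, up to errors $O(|v|\omega(|v|))$. Up to the same errors, $\xi_k(u^v)=W_ky=v$, and $\eta_k(u^v)$ is a uniformly bounded linear function of $v$. This proves (d).

In case (iii), there is a tangent family whose ranges have codimension at most one. For a ball centred at $0$, take the range to be $\bar u(t)^\perp$. For $\Gamma=\{g\le0\}$, take it to be $\ker g_u(\bar u(t))$ when $\bar u(t)$ is within a small fixed distance of $\{g=0\}$, and $U$ otherwise. In the former situation $g(\bar u+w)\le|w|\omega(|w|)$. Since $g_u\ne0$, the distance to $\Gamma$ is at most $C\max(g,0)$ near $\Gamma$, which gives the required estimate.

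Let $y_1,y_2$ be an orthonormal basis of $L$. At each $t$, some unit vector $y\in L$ has $Qy$ in the range of $S$. So

$$|SQy_1|^2+|SQy_2|^2\ge|SQy|^2=|Qy|^2.$$

Integration and (9) give $\langle W_ky_1,y_1\rangle+\langle W_ky_2,y_2\rangle\ge c$, and (ii) applies.

The last assertion holds because $\Phi(t_{k+1},t)^{-1}$ is uniformly bounded for $t\in I_k$. □

**Remark.** Two controls can suffice for (9) in any finite dimension. Let $m_x$ be a constant diagonal matrix whose entries have distinct pairwise sums. Let $m_u$ be a constant $n\times2$ matrix with no zero $2\times2$ minor. By the Cauchy–Binet formula, the determinant of $Q(t)$ on $L$ is a nonzero exponential sum. Compactness of the set of planes $L$ gives (9), and (9) persists under uniformly small changes of $m_x$ and $m_u$.

## 4. Corners.

Let $\Gamma\subset\mathbf R^n$ be compact and convex, with nonempty interior. A *corner* is a boundary point with more than one supporting hyperplane.

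Fix $\rho>0$. Let $\mathcal P$ be the class of problems (CP) in $\mathbf R^n$ with $m=a(x,t)+u$, where $a$ and $f$ are $C^\infty$, and they and each of their derivatives are bounded when $u$ ranges over a bounded set.

**Theorem 3.** *If $\Gamma$ has no corner, then every optimal process of every problem in $\mathcal P$ has a multiplier satisfying (T′), and hence $\liminf|\lambda(t)|=0$.*

*If $\Gamma$ has a corner, then $\mathcal P$ contains a problem with uniformly bounded states and exactly one optimal process. Its multiplier is unique up to a factor, is normal, and satisfies $|\lambda(t)|\ge ce^t$.*

*Proof.* If there is no corner, the gauge of $\Gamma$ about an interior point is differentiable away from that point. Being convex, it is $C^1$ there. So $\Gamma$ is smooth. Hypotheses (a)–(c) hold at an optimum of any problem in $\mathcal P$, and $m_u$ is the identity. Theorems 1 and 2 give the first assertion.

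Suppose now that there is a corner. In the rest of this proof subscripts denote components. A translation of $u$ can be absorbed in $a$, and one linear change of variables can be applied to both $x$ and $u$. So it may be assumed that

$$0\in\Gamma\subset\{u_1\ge0,\ u_2\ge0\}.$$

Choose a smooth $\bar u(t)$ that is interior to $\Gamma$ for $t<1$ and is $0$ for $t\ge1$. Put $R:=2+2\operatorname{diam}\Gamma$ and $M:=1+\rho e^{2\pi}$. Choose smooth functions as follows.

- $G_1=G_2=0$ on $[0,2]$. For $t\ge3$, $G_1=t(M\sin\log t-1)$ and $G_2=t(-M\sin\log t-1)$. For $i>2$, $G_i=0$.
- $\psi$ has compact support, and $\psi(s)=s$ for $|s|\le R$.
- $\chi(s)=0$ for $|s|\le R$, and $\chi(s)=R\operatorname{sign}s$ for large $|s|$.
- $0\le\phi\le1$, with $\phi(s)=0$ for $s\le\frac12$ and $\phi(s)=1$ for $s\ge1$.
- $0\le\kappa\le1$, with $\kappa=1$ on $[0,1]$ and $\kappa=0$ on $[2,\infty)$.

For $\epsilon>0$, consider the problem with $x(0)=0$ and

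$$\dot x_i=\dot G_i(t)\psi(x_i)-\chi(x_i)+u_i-\bar u_i(t),$$

$$f=|u-\bar u(t)|^2+\sum_{i=1}^2\big[\phi(x_i)-\epsilon e^{\rho t}\kappa(t)(u_i-\bar u_i(t))\big].$$

It belongs to $\mathcal P$, and the term $\chi$ keeps all states in a fixed bounded set. The control $\bar u$ gives $\bar x=0$ and $F=0$.

Take any process, and let $i\in\{1,2\}$. On $[0,2]$ the equation is $\dot x_i=u_i-\bar u_i$. Also $u_i-\bar u_i\ge0$ for $t\ge1$. Hence

$$\int_0^\infty\kappa(t)(u_i-\bar u_i)\,dt\le s:=x_i(2)\le R.\tag{10}$$

Suppose $s>0$, and put $T:=\max\{3e^{2\pi},\rho^{-1}\log(2/s)\}$. After time $2$, the function $x_ie^{-G_i}$ is nondecreasing as long as $0<x_i<2$. Some $t\in[e^{-2\pi}T,T]$ has $G_i(t)=(M-1)t\ge\rho T$, and so $se^{G_i(t)}\ge2$. Thus $x_i\ge2$ at some time not later than $T$.

Velocities are bounded, so $x_i\ge1$ for a fixed length of time afterwards. Therefore

$$\int_0^\infty e^{-\rho t}\phi(x_i)\,dt\ge ce^{-\rho T}\ge c's,$$

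where $c'>0$ is independent of $\epsilon$ and of the process. When $s\le0$, the integral is at least $c's$ trivially. Take $\epsilon=c'$. With (10), this gives

$$F(x,u)\ge\int_0^\infty e^{-\rho t}|u-\bar u|^2\,dt.$$

So $(0,\bar u)$ is the only optimal process.

On $[0,1)$ the control is interior, so any multiplier has $h_u=0$ there. This gives $\lambda=\alpha\epsilon(1,1,0,\dots,0)$ on $[0,1)$, and hence $\alpha\ne0$. With $\alpha=1$, the adjoint equation gives $\lambda_i=\epsilon e^{-G_i}$ for $i=1,2$, and $\lambda_i=0$ for $i>2$.

This pair satisfies (1), because for $i=1,2$ the coefficient $\lambda_i-\epsilon\kappa$ vanishes on $[0,1]$ and is nonnegative afterwards. For $t\ge3$, $\lambda_1\lambda_2=\epsilon^2e^{2t}$, so $|\lambda(t)|\ge\epsilon e^t$. □

Thus bounded states, smooth data, discounting and a unique minimum do not together give $\liminf|\lambda|=0$. The case $\Gamma=[0,1]^2\times[-1,1]^{n-2}$ shows that (d) cannot allow two inaccessible directions.

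On the other hand, the closed $\epsilon$-neighbourhood of a convex body is smooth, with $g=\operatorname{dist}(\cdot,\Gamma)-\epsilon$ and $g_u$ Lipschitz. So an arbitrarily small rounding of the corners restores (T) throughout $\mathcal P$.

## 5. Boundary conditions and other mappings $D$.

Condition (T) describes exactly how large the costate can be forced to be.

**Theorem 4.** *Let $\rho\ge0$, and let $\ell$ be a positive $C^1$ function with $\dot\ell/\ell$ bounded. The following are equivalent.*

(i) *$\int_0^\infty(1+e^{\rho t}\ell(t))^{-1}dt=\infty$.*

(ii) *Some problem and process satisfy (a)–(d) in the Lipschitz case, and for each multiplier $|\lambda|$ is a positive constant multiple of $\ell$.*

*Proof.* Theorem 1 shows that (ii) implies (i). Given (i), take

$$\dot x=-(\dot\ell/\ell)x+u,\quad x(0)=0,\quad\Gamma=[0,1],\quad f=\tanh x.$$

All states are nonnegative, so $(\bar x,\bar u)=(0,0)$ is optimal, and (a)–(d) hold. The adjoint equation has the solutions

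$$\lambda(t)=\ell(t)\Big[\kappa-\alpha\int_0^te^{-\rho s}\ell(s)^{-1}ds\Big],\qquad\kappa\in\mathbf R.$$

The minimum condition says that $\lambda\ge0$. By (i) the integral is unbounded, so $\alpha=0$ and $\kappa>0$. □

Let $\varphi$ be smooth and periodic, with $0\le\varphi\le1$, equal to $0$ on one interval and to $1$ on another. Put $\Theta(t):=t\,\varphi(\log(1+t))$. Then $\dot\Theta$ and $\ddot\Theta$ are bounded, and the sets $\{\Theta=0\}$ and $\{\Theta=t\}$ both have infinite measure. For $\rho>0$, Theorem 4 with $\ell=e^{-\rho\Theta}$ shows that $\liminf|\lambda|=0$ cannot be improved to $\lambda\to0$. Its proof also shows that abnormal multipliers must be admitted in Theorem 1.

**Local minima.** Hypothesis (c) cannot be omitted. Take $\rho>0$, $\dot x=x^3+u$, $x(0)=-\frac12$, $\Gamma=[0,1]$ and $f=-x$. A positive state blows up, so every process has $x\le0$. The optimum uses $u=1$ until $x=0$, at a time $s$, and $u=0$ afterwards. The minimum condition forces $\lambda(s)=0$, so $\alpha\ne0$. Then $\lambda(t)\to\alpha e^{-\rho s}/\rho\ne0$.

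Without (c), the factor $e^{-\rho t}$ can still be absorbed in $f$, and Theorem 1 applied with discount rate $0$. Thus a local minimum in the norm $\|x-\bar x\|_\infty$ which satisfies (a) and (d) in the Lipschitz case has a costate with $\int_0^\infty(1+|\lambda|)^{-1}dt=\infty$.

**Conservative PDEs.** Write the dynamics as $Dx=m(x,u,t)$, following Craven (2008). Let $D=\frac d{dt}-\mathcal A$, with $\mathcal A$ skew-adjoint on $H$, and use mild solutions. The substitution $x=e^{t\mathcal A}\tilde x$ reduces the problem to (CP). Being unitary, it preserves (a)–(c), full actuation, and $|\lambda|$. So Theorems 1 and 2 apply.

An example on the domain $[0,\infty)\times\mathbf R^N$ is the Hartree equation

$$i\partial_tx+\nabla^2x=(K*|x|^2)x+u,\qquad\|u(t)\|_{2}\le1,$$

with $K$ real and bounded, and $H=U$ the complex $L^2$ space regarded as a real one. The nonlinearity is a continuous cubic polynomial on $H$, and solutions are global. If $f$ is bounded and satisfies (a) in the Lipschitz case, every optimal process bounded in $L^2$ has a costate satisfying (T).

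**Second derivatives.** For $D=\frac{d^2}{dt^2}$, one active constraint can block both position and velocity. The conclusion may then fail although $\Gamma$ has no corner. Take $\rho>0$, $\ell:=e^{\rho\Theta}\ge1$, and

$$\ddot x=(\ddot\ell/\ell)x+u,\quad x(0)=\dot x(0)=0,\quad\Gamma=[0,1],\quad f=\tanh x.$$

Since $(\ell^2(x/\ell)')'=\ell u\ge0$, all states are nonnegative. So $(0,0)$ is optimal, and (a)–(c) hold for the equivalent first-order system.

The costate $\lambda$ belonging to $\dot x$ satisfies $\lambda\ge0$ and

$$(\ell^2(\lambda/\ell)')'=\alpha e^{-\rho t}\ell.$$

Both $\int e^{-\rho t}\ell\,dt$ and $\int\ell^{-2}dt$ diverge. So $\ell^2(\lambda/\ell)'$ either tends to $+\infty$ or is constant, and a negative constant would contradict $\lambda\ge0$. Hence $\lambda/\ell$ tends to $+\infty$ or is a positive constant. Every multiplier therefore has $\liminf\lambda(t)>0$.

## 6. Proofs of Lemmas.

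*Proof of Lemma 1.* Put $w:=x-\bar x$. In the tube $|\dot w|\le C(|w|+|u-\bar u|)$. Gronwall's inequality gives $|w|\le C\sigma$, and so existence on $I$ for small $\sigma$. By (a),

$$|\dot w-m_xw-\delta m|\le|w|\,\omega(|w|+|u-\bar u|).$$

By Jensen's inequality and concavity of $\omega$, the right side has integral at most $C\sigma\omega(\sigma)$. Gronwall's inequality then bounds $w-z$. The same expansion, applied to $f$, gives the remaining estimate. □

*Proof of Lemma 2.* This is the penalty argument for constraints of finite codimension (see Li and Yong, 1995, Chapter 4).

Fix $k$ as in (d), and $T>t_{k+1}$. The controls on $[0,T]$ in a small closed $L^1$ ball about $\bar u$ form a complete metric space, and their states stay in the tube. Let $J(u)$ be the excess cost on $[0,T]$, and let $Y(u):=x(T)-\bar x(T)$. By (b), $Y(u)=0$ implies $J(u)\ge0$. So the continuous function

$$\Psi(u):=\big(|Y(u)|^2+[(J(u)+\epsilon^2)^+]^2\big)^{1/2}$$

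is positive, and $\Psi(\bar u)=\epsilon^2$. Ekeland's (1974) principle gives $u_\epsilon$, with $\|u_\epsilon-\bar u\|_1\le\epsilon$, which minimizes $\Psi(u)+\epsilon\|u-u_\epsilon\|_1$.

Let $(\alpha,\lambda(T))$ be the unit vector $((J+\epsilon^2)^+,Y)/\Psi$ evaluated at $u_\epsilon$. Solve the adjoint equation along the process of $u_\epsilon$ with these data. Lemma 1 and (3), applied about that process, give

$$\Psi(u)-\Psi(u_\epsilon)=\int_0^T\delta h^\epsilon\,dt+o(\|u-u_\epsilon\|_1),$$

where $\delta h^\epsilon$ is the corresponding increment of the Hamiltonian. Variations on short intervals, as in the proof of Theorem 1, show that $\delta h^\epsilon\ge-\epsilon\operatorname{diam}\Gamma$ almost everywhere, for every control.

Now replace that process by $(\bar x,\bar u)$, keeping $(\alpha,\lambda(T))$. By (a), the integral $\int_0^T\delta h^\epsilon dt$ changes by $o(1)$ as $\epsilon\to0$, uniformly in $u$. By the adjoint equation, $\alpha+|\lambda(t_{k+1})|$ has a positive lower bound depending only on $T$.

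Take $T=j$, choose $\epsilon$ small enough, and rescale. This gives solutions $(\alpha^j,\lambda^j)$ of the adjoint equation along $(\bar x,\bar u)$, with $\alpha^j\ge0$ and

$$\alpha^j+|\lambda^j(t_{k+1})|=1,\qquad\int_0^j\delta h\,dt\ge-1/j\quad\text{for all controls.}\tag{11}$$

Fix $s>0$ so small that the error in (d) is at most $s/4$ when $|v|=s$. Test (11) with $u^v$ on $I_k$ and $\bar u$ elsewhere. By (3),

$$|\lambda^j(t_{k+1})P_{k+1}|\le C\alpha^j+\tfrac14+1/(js).$$

Hence $(1+C)\alpha^j+|\lambda^j(t_{k+1})e_{k+1}|\ge\frac12$ for large $j$. So a subsequence of $(\alpha^j,\lambda^j(t_{k+1}))$ has a nonzero weak limit.

For a control equal to $\bar u$ outside a bounded interval, $\int\delta h\,dt$ is a continuous linear function of $(\alpha,\lambda(t_{k+1}))$. The adjoint solution defined by the limit therefore has $\int\delta h\,dt\ge0$ for all such controls. Since $\Gamma$ is separable, (1) follows. □

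*Proof of Lemma 3.* By (5), $|\lambda_jP_j|\le C\beta^j=C|\lambda_j|/p_j$. Since $p_j\to\infty$, it follows that $|\lambda_je_j|\ge\frac12|\lambda_j|$ for large $j$.

Let $z_j:=Z_{j,k}y$. Put $\zeta_k:=|\lambda_k||y|$, and $\zeta_j:=|\lambda_jz_j|$ for $j>k$. For $j>k$ the vector $z_j$ is a multiple of $e_j$. Thus $|\lambda_j||z_j|\le2\zeta_j$ for all $j\ge k$. By (6),

$$\zeta_{j+1}\le\zeta_j+C\beta^j|z_j|\le(1+2C/p_j)\,\zeta_j.$$

The product of these factors converges, by (7). Hence $|\lambda_j||z_j|\le C|\lambda_k||y|$, with $C$ independent of $j$ and $k$. □

*Proof of Lemma 4.* Clearly $V_k(0)\le0$. Fix a large $k$ and $\epsilon>0$, and let $y\ne0$ be small. If $\rho>0$, let $N$ be the first integer with $\beta^N\le\epsilon|y|$; then $N\to\infty$ as $y\to0$. If $\rho=0$, let $N:=\infty$. Start from $y_k=y$, and use the feedback until time $t_N$. It must first be shown that the deviations stay small enough for this to be possible.

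While they are small, (4) gives

$$y_j=Z_{j,k}y+\sum_{i=k}^{j-1}Z_{j,i+1}\varrho_i,\qquad|\varrho_i|\le C|y_i|\,\omega(|y_i|).$$

Put $w_j:=|\lambda_j||y_j|$. Lemma 3 and (7) give, for some constant $C_1\ge1$,

$$w_j\le C_1w_k+C_1\sum_{i=k}^{j-1}\omega(|y_i|)\,w_i.$$

The discrete Gronwall inequality then yields

$$w_j\le C_1|\lambda_k||y|\exp\Big(C_1\sum_{i=k}^{j-1}\omega(|y_i|)\Big).\tag{12}$$

Let $C_2:=eC_1|\lambda_k|$, and define

$$d_j:=C_2|y|\,q_j/|\lambda_j|=C_2\,(|y|\beta^{-j})\,q_j/p_j.$$

For $j\le N$, the factor $|y|\beta^{-j}$ is at most $1/(\epsilon\beta)$. For each fixed $j$ it tends to zero with $y$. By (7) and dominated convergence,

$$\sum_{k\le j\le N}d_j\to0\quad\text{as }y\to0.\tag{13}$$

For small $y$, therefore, all these $d_j$ lie in the range where (4) is valid, and

$$C_1\sum_{i=k}^{j-1}\omega(d_i)\le1+\log q_j\qquad(k\le j\le N).$$

When $q_j=1$, this follows from (13) and $\omega(s)=Cs$. When $q_j=e^{\gamma j}$, it follows because $C_1\omega(d_i)\le\gamma$ for every $i$ concerned. Induction using (12) now gives $|y_j|\le d_j$ for $k\le j\le N$. So the feedback is defined up to $t_N$, and the state stays in the tube.

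Set $J_j:=0$ for $j\ge N$. For each fixed $j$, (4) gives

$$|J_j-\beta^jc_jZ_{j,k}y|\,/\,|y|\to0\quad\text{as }y\to0.$$

By (4), Lemma 3 and the bound $|y_j|\le d_j$, this quotient is at most a constant times $q_j/p_j$. The constant depends on $k$, but not on $j$ or $y$. Dominated convergence gives

$$\sum_{j\ge k}J_j=\mu_ky+o(|y|).$$

If $\rho=0$, the excess cost over any part of $I_j$ is $O(d_j)$, which tends to zero. So this sum equals $\Delta_{t_k}$, and the lemma follows.

If $\rho>0$, continue from time $t_N$ with a process supplied by (c). This adds at most $C\beta^N\le C\epsilon|y|$, with $C$ independent of $\epsilon$. Thus

$$\limsup_{y\to0}\ \frac{V_k(y)-\mu_ky}{|y|}\le C\epsilon,$$

and $\epsilon$ is arbitrary. □
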